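# Ambiguity beyond the Complement of the Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A text for the complement of the graph of a function refutes every candidate for a value except one. This paper studies what is gained when several candidates may survive. Counting the survivors yields a hierarchy of enumeration degrees which starts with the graph-cototal degrees and ends with the cototal degrees. Every step of this hierarchy is shown to be proper and to be witnessed by a $\Pi^0_2$ set, whereas all $\Sigma^0_2$ sets lie on the first level. In particular, some cototal degree containing a $\Pi^0_2$ set is not graph-cototal. This answers a question of Andrews, Ganchev, Kuyper, Lempp, Miller, Soskova and Soskova. If the $\Pi^0_2$ bound is dropped, each separating set can be chosen so that all sets of the lower level reducible to it are recursively enumerable. The finite levels are also separated for uniform translations on classes of recursively enumerable languages.

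**Keywords.** Data presentation; translation of texts; enumeration degrees; cototal degrees; graph-cototal degrees.

**Mathematical Subject Classification.** 03D30 (Other Degrees and Reducibilities); 68Q32 (Computational Learning Theory).

## 1 Introduction to data presentations and their translations

In Gold's model of inductive inference [3], a learner reads a *text*, that is, an enumeration of a set which describes the target. Jain, Martin and Stephan [4] compared four sets which describe a function: its graph, the complement of its graph, its undergraph and its overgraph. Each inclusion that they found between the four resulting learning criteria comes from an effective translation of one kind of text into another. The present paper asks which data can be translated into such a presentation and back without loss. Its results concern these translations, rather than the learning criteria themselves.

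Translations of texts are formalized by the *enumeration operators* of Friedberg and Rogers [2]. Such an operator $\Phi$ is a recursively enumerable (r.e.) set of pairs $(x,P)$ with $P$ finite, and
$$\Phi(A)=\{x:\exists P\subseteq A\ ((x,P)\in\Phi)\}.$$
One writes $B\le_e A$ if $B=\Phi(A)$ for some $\Phi$. The classes of the induced equivalence $\equiv_e$ are the enumeration degrees.

Every set is equivalent to the undergraph of its characteristic function. The complement of the graph is more restrictive, because its texts refute every wrong value. A degree which contains the complement of the graph of a total function is called *graph-cototal* [1, 8]. A degree is called *cototal* if it contains a set $C$ with $C\le_e\overline C$, so that the negative data about $C$ generate the positive data. The following is known.

- Andrews, Ganchev, Kuyper, Lempp, Miller, Soskova and Soskova [1] showed that every $\Sigma^0_2$ degree is graph-cototal. By an infinite injury argument relative to the halting problem, they constructed a cototal degree which is not graph-cototal. They asked whether every $\Pi^0_2$ cototal degree is graph-cototal.
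- McCarthy [6] showed that the cototal degrees are exactly the degrees of the languages of minimal subshifts.
- Kihara, Ng and Pauly [5] identified the cototal degrees with the degrees of points in computably $G_\delta$ spaces. They also found a proper hierarchy, the $n$-cylinder-cototal degrees, which lies inside the graph-cototal degrees.

We show that there are infinitely many levels between the graph-cototal and the cototal degrees. They are determined by the number of candidates which may escape refutation. Theorem 5 separates all levels by $\Pi^0_2$ sets. Hence the answer to the question from [1] is negative, already with two surviving candidates. The same theorem gives a nonzero cototal degree which bounds no nonzero graph-cototal degree, and this part needs no infinite injury. Theorem 9 separates the finite levels in the usual setting of inductive inference, where one translation has to work for a whole class of r.e. languages.

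## 2 Presenting sets by refutable witnesses

Pairs, strings and finite sets are identified with their codes, and $F_0,F_1,\ldots$ is a recursive one-one listing of the finite subsets of $\mathbb N$. The halting problem is denoted by $K$. For other notation see [7].

Following [4], a *scheme* $I$ is given by a uniformly recursive family of sets $U_{a,b}\subseteq\{a\}\times\mathbb N$ such that $b$ can be found in the limit from $a$ and a text for $U_{a,b}$. It presents a function $f$ by the set $I_f=\bigcup_a U_{a,f(a)}$. Here $f$ is any total function on $\mathbb N$, not necessarily a recursive one.

Call $I$ an *antichain scheme* if $U_{a,b}\not\subseteq U_{a,c}$ whenever $b\ne c$. These are the schemes in which the data refute every wrong value. The graph and its complement $D_f=\{(x,y):y\ne f(x)\}$ come from antichain schemes; the undergraph and the overgraph do not.

**Definition 1.** Given $R\subseteq\mathbb N\times\mathbb N$, call $y$ a *witness* for $x$ if $(x,y)\notin R$. Call $R$ a *witness system* for $B$ if $B$ is the set of all numbers which have a witness.

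For $r\ge1$, let $\mathcal C_r$ be the class of all sets $A$ such that every $B\le_e A$ has a witness system $R\le_e A$ with at most $r$ witnesses for each number. Define $\mathcal C_{\rm fin}$ in the same way with finitely many witnesses for each number, and $\mathcal C_\infty$ with no restriction. Let $\mathcal C_{\rm bd}=\bigcup_r\mathcal C_r$.

Thus a text for $A$ allows one to cross out candidates, and the witnesses are the candidates which are never crossed out. Each of these classes is closed under $\equiv_e$.

**Example 2.** *Every $\Sigma^0_2$ set belongs to $\mathcal C_1$.* Indeed, a set $B$ reducible to a $\Sigma^0_2$ set has the form $\{x:\exists u\,\forall v\ T(x,u,v)\}$ with $T$ recursive. Let $(u,t)$ be a witness for $x$ iff $\forall v\ T(x,u,v)$ holds and $t$ is the least number such that every $u'<u$ has a counterexample below $t$. Each member of $B$ has exactly one witness, other numbers have none, and failing to be a witness is an r.e. property. In view of Proposition 4, this is the result from [1] on $\Sigma^0_2$ degrees.

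## 3 The Levels and Their Relationships

To place a set $A$ in the hierarchy, it is enough to consider the collection $A^*$ of its finite subsets.

**Proposition 3.** *Suppose that $A^*$ has a witness system $R\le_e A$. Then $A\in\mathcal C_\infty$. If each finite set has finitely many witnesses then $A\in\mathcal C_{\rm fin}$, and if each has at most $r$ witnesses then $A\in\mathcal C_r$.*

**Proof.** Let $B=\Phi(A)$. One may assume that $\Phi$ is nonempty, with recursive enumeration $(x_0,P_0),(x_1,P_1),\ldots$. Declare $(j,y)$ to be a witness for $x$ iff

- $x_j=x$;
- $P_i\not\subseteq A$ for all $i<j$ with $x_i=x$;
- $y$ is a witness for $P_j$ in $R$.

The failure of each condition can be enumerated from $A$. If $x\notin B$, there is no witness. If $x\in B$, only the least $j$ with $x_j=x$ and $P_j\subseteq A$ contributes, so $x$ has as many witnesses as $P_j$. □

The next result identifies the two ends of the hierarchy. Its second part restates characterizations from [1, 5].

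**Proposition 4.** *The following hold for every set $A$.*

1. *$A\in\mathcal C_1$ iff $A$ has graph-cototal degree iff $A\equiv_e I_f$ for some antichain scheme $I$ and some function $f$.*
2. *$A\in\mathcal C_\infty$ iff $A$ has cototal degree.*

**Proof.** Let $R\le_e A$ be a witness system for $A$ with unique witnesses. Put $f(x)=0$ if $x\notin A$, and $f(x)=y+1$ if $y$ is the witness for $x$. Then
$$D_f=\{(x,0):x\in A\}\cup\{(x,y+1):(x,y)\in R\}\equiv_e A.$$

Next let $I$ be an antichain scheme. Then $c\ne f(a)$ iff some pair $(a,y)$ belongs to $I_f\setminus U_{a,c}$, so $D_f\le_e I_f$. Given a finite set $F$, let $\ell$ be the least number above all first coordinates in $F$. Declare a string $\tau$ to be a witness for $F$ iff $\tau=f(0)\ldots f(\ell-1)$ and $F\subseteq\bigcup_{a<\ell}U_{a,\tau(a)}$. This is a witness system for $(I_f)^*$ with unique witnesses, and it is reducible to $D_f$. Hence $I_f\in\mathcal C_1$ by Proposition 3.

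For the second part, suppose that $A\equiv_e C\le_e\overline C$. Every $B\le_e A$ has the form $\Phi(\overline C)$. Let $(P,t)$ be a witness for $x$ iff $(x,P)$ enters $\Phi$ at stage $t$ and $P\cap C=\emptyset$. This witness system for $B$ is reducible to $C$.

Conversely, let $A\in\mathcal C_\infty$. Let $C$ consist of all $(e,x)$ such that the $e$-th enumeration operator puts $x$ into the image of $A$. Then $C\equiv_e A$, and $C$ has a witness system $R\le_e A$. Since $R$ is many-one reducible to $C$, one has $C\le_e\overline R\le_e\overline C$. □

The main result is that all inclusions in
$$\mathcal C_1\subseteq\mathcal C_2\subseteq\mathcal C_3\subseteq\ldots\subseteq\mathcal C_{\rm bd}\subseteq\mathcal C_{\rm fin}\subseteq\mathcal C_\infty$$
are proper in a strong sense.

**Theorem 5.** *Let $(\mathcal X,\mathcal Y)$ be one of the pairs $(\mathcal C_r,\mathcal C_{r+1})$ with $r\geq1$, $(\mathcal C_{\rm bd},\mathcal C_{\rm fin})$ and $(\mathcal C_{\rm fin},\mathcal C_\infty)$.*

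1. *There is a set $A\in\mathcal Y$ which is not r.e. such that every $B\in\mathcal X$ with $B\le_e A$ is r.e.*
2. *There is a $\Pi^0_2$ set $A\in\mathcal Y$ which is not $\Sigma^0_2$ such that every $B\in\mathcal X$ with $B\le_e A$ is $\Sigma^0_2$.*

*In both cases $A\notin\mathcal X$.*

The proof occupies Sections 4 and 5. By Example 2, no $\Sigma^0_2$ set separates two levels. The case $r=1$, combined with Proposition 4 and McCarthy's theorem, gives the following.

**Corollary 6.** *There is a $\Pi^0_2$ set of cototal degree which is not equivalent to $I_f$ for any antichain scheme $I$ and function $f$. In particular, its degree is not graph-cototal.*

*Furthermore, there is a minimal subshift whose language $X$ is not r.e. such that, for every antichain scheme $I$, every set $I_f\le_e X$ is r.e.*

## 4 Columns and Plans

A proposed witness system can be defeated either by crossing out all candidates for a true statement or by leaving too many. For complements of graphs, this alternative also underlies the construction in [1]. The additional difficulty here is that the set under construction must respect its own bound on the number of witnesses, however many requirements compete for them. The solution is to let a requirement intercept an unused witness of a weaker requirement and save it for later.

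Fix a recursive tupling bijection with $\langle F,k,z\rangle\ge k$. The *column* with *label* $F$ and *index* $k$ is
$$C_{F,k}=\{2\langle F,k,z\rangle+2:z\in\mathbb N\},$$
where $F$ is a finite set. Columns are infinite and pairwise disjoint, and the elements of $C_{F,k}$ are even numbers above $k$. The intended witness system for $A^*$ is
$$R_A=\{(F,k):C_{F,k}\cap A\ne\emptyset\}\le_e A.$$
So $k$ is a witness for $F$ iff $C_{F,k}$ is disjoint from $A$.

Let $(\Psi_e,\Phi_e)_{e\in\mathbb N}$ list all pairs of enumeration operators effectively, each infinitely often. A *target* is a pair $q=(e,n)$. A *frame* consists of a set $A$ and sets $A_0\supseteq A_1\supseteq\ldots\supseteq A$. Given a frame, a finite union $N$ of columns and a target $q=(e,n)$, let
$$H(N,q)=\{y:\exists s\ ((n,y)\notin\Phi_e(A_s\setminus N))\}.$$
This set grows with $N$. By the monotonicity of enumeration operators:

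> $(*)$ If $N\cap A=\emptyset$, then every member of $H(N,(e,n))$ is a witness for $n$ in $\Phi_e(A)$.

Call a label $F$ *rich* for $q$ at $N$ if for every $t$ there are $k,y>t$ with $y\in H(N\cup C_{F,k},q)$. Richness is preserved when $N$ grows.

**Definition 7.** Fix $m\in\{1,2\}$ and a frame. A *run* is a sequence of instructions, numbered $0,1,\ldots$, together with their answers. During the run, columns are added to a set $N$ which is initially empty. The instructions and the permitted answers are as follows.

- $\mathrm{Open}(e)$. The answer is either a number $n\in\Psi_e(A)$ with $H(N,(e,n))=\emptyset$, or "none". The answer "none" is permitted only if $\Psi_e(A)$ is $\Sigma^0_m$ or $\Phi_e(A)$ is not a witness system for $\Psi_e(A)$.
- $\mathrm{Check}(F)$. The answer says whether $F\subseteq A$.
- $\mathrm{Add}(F,Q,p)$, where $Q$ is a finite set of targets and $p$ is a target or the symbol $\bot$. This instruction is *legal* if $H(N,q)=\emptyset$ for all $q\in Q$ and, unless $p=\bot$, the label $F$ is rich for $p$ at $N$. The answer is either some $q\in Q$ for which $F$ is rich at $N$, or "done". In the latter case a new column $C$ with label $F$ is added, subject to the following conditions:
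  - (a) $H(N\cup C,q)=\emptyset$ for all $q\in Q$;
  - (b) $(n,y)\in\Phi_e(A)$ for all $(e,n)\in Q$ and all $y$ up to the number of the instruction;
  - (c) if $p\ne\bot$, a member of $H(N\cup C,p)$ is *recorded* which exceeds all numbers recorded before.

A *plan* is a recursive function which determines the next instruction from the answers received so far.

The next proposition is proved in Section 5.

**Proposition 8.** *For every plan and every $m\in\{1,2\}$, there are a frame and a run of the plan which is infinite or stops at an illegal instruction, such that the following hold.*

1. *If $m=2$, then $A$ is $\Pi^0_2$.*
2. *If the run is infinite, then $A$ is infinite and the columns disjoint from $A$ are exactly those added in the run.*
3. *If infinitely many columns are added, then $A$ is not $\Sigma^0_m$.*

**Proof of Theorem 5.** Part $m$ of the theorem is obtained by applying Proposition 8 with this $m$ to a suitable plan.

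*The first two kinds of pairs.* Let $d(e)=r+1$ for the pair $(\mathcal C_r,\mathcal C_{r+1})$, and let $d(e)=e+1$ for $(\mathcal C_{\rm bd},\mathcal C_{\rm fin})$. Requirement $e$ is the following statement:

> If $\Phi_e(A)$ is a witness system for $\Psi_e(A)$ with fewer than $d(e)$ witnesses for each number, then $\Psi_e(A)$ is $\Sigma^0_m$.

At any time, a finite initial segment of the requirements is *active*. An active requirement is *closed*, is *guarded*, or is the *collector*. In the last two cases it has a target $q_e=(e,n_e)$ and a list $S_e$ of labels, possibly with repetitions. In every Add instruction, $Q$ is the current set of targets of guarded requirements.

The plan proceeds in rounds. Round $j$ has three steps.

1. Issue $\mathrm{Open}(e)$ for the least inactive $e$ and activate $e$. If the answer is "none", close $e$. If it is $n$, make $e$ guarded with target $(e,n)$ and an empty list.
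2. Issue $\mathrm{Check}(F_j)$. If the answer is positive, issue $\mathrm{Add}(F_j,Q,\bot)$.
3. While there is a collector $e$, issue $\mathrm{Add}(F,Q,q_e)$ for the first entry $F$ of $S_e$. If the answer is "done", delete this entry, and close $e$ if its list is now empty.

Whenever an Add instruction with label $F$ in step 2 or 3 is answered by a target $q_i$, requirement $i$ *intercepts* it as follows.

- All requirements above $i$ become inactive and lose their lists.
- If $N$ has no column with label $F$, then $S_i$ is replaced by $d(i)$ copies of $F$. Otherwise one copy of $F$ is appended to $S_i$.
- If $S_i$ now has $d(i)$ entries, then $i$ ceases to be guarded and becomes the collector.

A collector is always the largest active requirement, so any interception deactivates it. Hence each instruction in step 3 shortens the collector's list, replaces the collector by a smaller one, or leaves no collector. So no round can go on forever.

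All instructions are legal. Indeed, $H(N,q_i)$ is empty when $i$ becomes guarded, and by (a) it stays empty while $i$ is guarded. Furthermore, a label is rich for $q_i$ when it enters $S_i$, and it remains so. Thus the run is infinite.

Now count the columns with label $F=F_j$. If $F\not\subseteq A$, none is ever added. Suppose that $F\subseteq A$. As long as $F$ has no column, every interception in round $j$ creates a collector whose list consists of copies of $F$. Hence a column with label $F$ is added in that round. Immediately afterwards, the quantity
$$(\text{number of added columns with label }F)+(\text{number of entries }F\text{ in all lists})$$
equals $1$ if this happened in step 2, and equals $d(e)$ if it happened for a collector $e$.

This quantity never increases later, because every further Add instruction with label $F$ uses an entry of the collector. The answer "done" turns that entry into a column, while an interception destroys it and creates just one new entry. So $F$ receives finitely many columns, and at most $r+1$ if $d$ is constantly $r+1$. By Propositions 8 and 3, the system $R_A$ shows that $A\in\mathcal Y$. As $A$ is infinite, infinitely many columns are added, and so $A$ is not $\Sigma^0_m$.

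It remains to verify the requirements. During one period of activity, requirement $i$ intercepts at most $d(i)$ times. By induction, every requirement $e$ is activated a last time and stays active from then on. There are three possibilities for this last period.

- The answer to $\mathrm{Open}(e)$ is "none". Then requirement $e$ holds by Definition 7.
- Requirement $e$ becomes the collector and empties its list. By (c) and $(*)$, the number $n_e$ has at least $d(e)$ witnesses in $\Phi_e(A)$.
- Requirement $e$ stays guarded forever. Then (b) applies to $q_e$ at infinitely many instructions. So $n_e$ has no witness in $\Phi_e(A)$, although $n_e\in\Psi_e(A)$.

In each case requirement $e$ holds.

Finally, let $B\le_e A$ belong to $\mathcal C_r$, where $r$ is arbitrary in the case $\mathcal X=\mathcal C_{\rm bd}$. Then $B$ has a witness system $R\le_e B$ with at most $r$ witnesses for each number. Choose $e$ with $\Psi_e(A)=B$, $\Phi_e(A)=R$ and $d(e)>r$. By requirement $e$, the set $B$ is $\Sigma^0_m$.

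*The pair $(\mathcal C_{\rm fin},\mathcal C_\infty)$.* Here no requirement is ever deactivated. To *serve* $(F,p)$ means to repeat $\mathrm{Add}(F,Q,p)$ until the answer is "done". After an answer $q_i$, requirement $i$ ceases to be guarded and is *attached* to $F$ forever. As $Q$ shrinks at each repetition, this process ends.

In round $j$, issue $\mathrm{Open}(j)$ and make $j$ closed or guarded as before. Then issue $\mathrm{Check}(F_j)$, and serve $(F_j,\bot)$ if the answer is positive. Finally, for each requirement $e$ which is attached at this moment, serve $(F,q_e)$ with the label $F$ to which it is attached.

The instructions are legal for the same reasons as above, and a label receives a column iff it is a subset of $A$. Hence $A\in\mathcal C_\infty$ and $A$ is not $\Sigma^0_m$. If $e$ is guarded forever, then $n_e\in\Psi_e(A)$ has no witness, by (b). If $e$ becomes attached, then $n_e$ has infinitely many witnesses, by (c) and $(*)$. So whenever $\Phi_e(A)$ is a witness system for $\Psi_e(A)$ with finitely many witnesses for each number, the answer to $\mathrm{Open}(e)$ was "none" and $\Psi_e(A)$ is $\Sigma^0_m$. □

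## 5 Carrying Out a Plan

For $m=1$, the answers need not be found effectively, and a finite extension argument is enough.

**Proof of Proposition 8 for $m=1$.** Put $A_s=\mathbb N$ for all $s$, so that $H$ and richness do not depend on $A$. The set $A$ will be the complement of the union of the added columns. Finitely many numbers outside $N$ are *reserved* at each instruction. Every new column is given an index above all reserved numbers and all earlier indices. Thus reserved numbers belong to $A$.

For $\mathrm{Check}(F)$, answer positively iff $F\cap N=\emptyset$, and in that case reserve $F$.

For $\mathrm{Open}(e)$, suppose that some $n\in\Psi_e(\overline N)$ satisfies $H(N,(e,n))=\emptyset$. Then reserve a finite $P\subseteq\overline N$ with $n\in\Psi_e(P)$ and answer $n$. Otherwise answer "none". To see that this is permitted, assume that $\Phi_e(A)$ is a witness system for $\Psi_e(A)$. By $(*)$, every member of $\Psi_e(\overline N)$ has a witness. So $\Psi_e(A)=\Psi_e(\overline N)$, and this set is r.e.

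For a legal instruction $\mathrm{Add}(F,Q,p)$, answer some $q\in Q$ for which $F$ is rich at $N$, if there is one. Otherwise there is a $t$, at least the number of the instruction, such that
$$H(N\cup C_{F,k},q)\subseteq\{0,\ldots,t\}\qquad\text{for all }q\in Q\text{ and }k>t.$$
For all $(e,n)\in Q$ and $y\le t$, reserve a finite $P\subseteq\overline N$ with $(n,y)\in\Phi_e(P)$. These sets exist by legality. Now every sufficiently large index $k$ satisfies (a) and (b). If $p\ne\bot$, richness provides infinitely many $k$ which also permit (c).

Take two suitable columns $C$ and $C'$, and let $j$ be the number of columns added so far. If $\min C\in W_j$, add $C$. Otherwise reserve $\min C$ and add $C'$. In both cases $A\ne W_j$, and the answer is "done".

The set $A$ contains all odd numbers and all columns which are not added. The claims follow. □

For $m=2$, the answers have to be guessed with the oracle $K$, and elements removed from $A$ under a wrong guess cannot be put back. This is why columns are infinite: a column which is abandoned has lost only finitely many elements. The effect of these losses on the operators $\Phi_e$ is accounted for by the sets $A_s$ in the definition of $H$.

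**Proof of Proposition 8 for $m=2$.** We construct a $K$-recursive sequence of cofinite sets $\mathbb N=A_0\supseteq A_1\supseteq\ldots$ and let $A=\bigcap_sA_s$. Then $A$ is $\Pi^0_2$. Note that $K$ decides whether $(n,y)\in\Phi_e(A_s\setminus N)$, since $A_s\setminus N$ is a recursive set with a known index.

The construction uses a tree of strategies [7]. Nodes are finite sequences of outcomes, which are ordered from left to right by $0<1<2<\ldots<w$. Each branch simulates the plan. Instruction number $j$ is preceded by a *diagonal node* for $j$. An Open or Check instruction occupies one node. An Add instruction occupies a *test node*, followed after outcome $w$ by an *insertion node*.

When a node $\alpha$ is *started* at stage $t$, its task and a finite union $N_\alpha$ of columns are determined by the current answers and columns of its predecessors. It also receives a bound $u_\alpha$. This bound exceeds $t$, all earlier bounds, all indices and recorded numbers chosen so far, and all numbers reserved so far, including those reserved by $\alpha$ at this stage. A node which is *reset* loses its data and has to be started again.

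Stage $s$ begins with a visit to the root. If the visited node needs to be started, this is done and the stage ends. Otherwise the node follows the appropriate rule below, where $N$ stands for $N_\alpha$. If it takes an outcome, the corresponding successor is visited next.

- *Diagonal node for $j$.* Let $a=2u_\alpha+1$. If $a\in A_s\cap W^K_{j,s}$, mark $a$ for removal and end the stage. Otherwise take outcome $0$ if $a\notin A_s$, and outcome $w$ if $a\in A_s$.
- *Node for $\mathrm{Check}(F)$.* If $F\subseteq A_s$, answer positively and take outcome $w$. Otherwise answer negatively and take outcome $0$.
- *Node for $\mathrm{Open}(e)$.* The node has a pointer, initially at the beginning of a fixed recursive listing of all pairs $(n,P)$ with $P$ finite. Suppose that the current pair satisfies $n\in\Psi_e(P)$, $P\subseteq A_s$ and $(n,y)\in\Phi_e(A_s\setminus N)$ for all $y\le s$. Then answer $n$ and take outcome $w$. Otherwise advance the pointer, answer "none" and take outcome $0$.
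- *Test node for $\mathrm{Add}(F,Q,p)$.* Number the members of $Q$ as $q_i=(e_i,n_i)$. Let $t_i$ be the last stage since its start at which the node took outcome $i$, or $0$ if there is none. Look for the least $i$ such that
  $$(n_i,y)\notin\Phi_{e_i}(A_s\setminus(N\cup C_{F,k}))\quad\text{for some }k,y\in\{t_i+1,\ldots,s\}.$$
  If there is one, answer $q_i$ and take outcome $i$. Otherwise take outcome $w$.
- *Insertion node for $\mathrm{Add}(F,Q,p)$.* When started at stage $t$, the node considers all $(e,n)\in Q$ and $y\le t$ with $(n,y)\in\Phi_e(A_t\setminus N)$. For each of them it reserves a finite $P\subseteq A_t\setminus N$ with $(n,y)\in\Phi_e(P)$.

  At a later visit at stage $s$, it looks for an index $k$ with $u_\alpha<k\le s$. If $p=(e,n)$, it requires in addition a number $y$ with $u_\alpha<y\le s$ and $(n,y)\notin\Phi_e(A_s\setminus(N\cup C_{F,k}))$. As long as this search fails, it ends the stage. Once the search succeeds, it keeps $k$, records $y$ if $p\ne\bot$, and at this and all later visits takes outcome $0$ with the answer "done" and the column $C_{F,k}$.

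At the end of stage $s$, let $\beta$ be the last node visited. Reset all nodes to the right of $\beta$. Obtain $A_{s+1}$ from $A_s$ by removing $N_\beta\cap\{0,\ldots,s\}$ and the marked odd number, if any. At most one node is started per stage, so every stage is finite.

Call a node *true* if it is visited infinitely often while nodes to its left are visited only finitely often. The true nodes form a branch, and each has a last start, to which its data refer from now on. After this start a node has only finitely many possible outcomes. So it has a true successor, unless it is an insertion node whose search never succeeds.

Let $\alpha$ be a true node with last start at stage $t$. Three facts are needed.

(i) *$N_\alpha\cap A=\emptyset$.* This holds because $\alpha$ is visited infinitely often.

(ii) *If $\beta$ is visited at a stage $s\ge t$, then each column of $N_\beta$ belongs to $N_\alpha$ or has index above $u_\alpha$.* No node to the left of $\alpha$ is visited from stage $t$ on. At the end of stage $t$, no proper extension of $\alpha$ and no node to its right has any data. So every node visited from then on, apart from the proper prefixes of $\alpha$, was started at stage $t$ or later and has bound at least $u_\alpha$. The columns chosen by the proper prefixes of $\alpha$ belong to $N_\alpha$.

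(iii) *Every set $P$ reserved by $\alpha$ is contained in $A$.* One has $P\subseteq A_t\setminus N_\alpha$, and all elements of $P$ are below $u_\alpha$. By (ii), no even element of $P$ is removed. By the proof of (ii), an odd element of $P$ could only be removed by a diagonal node which is a proper prefix of $\alpha$. That node took outcome $w$ at stage $t$. After the removal it would take outcome $0$ and reset $\alpha$, which is impossible.

We now check that the true branch yields a run, up to the first illegal instruction if there is one. The answer of a true Check node is clearly correct.

Consider a true node for $\mathrm{Open}(e)$. If its true outcome is $w$, its pointer settles on a pair $(n,P)$ which passes the test at arbitrarily large stages. Then $P\subseteq A$, $n\in\Psi_e(A)$ and $H(N,(e,n))=\emptyset$. Each move of the pointer resets the successor with outcome $w$, so the true successor receives this $n$.

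If the true outcome is $0$, every pair is rejected at some stage. Hence $H(N,(e,n))\ne\emptyset$ for all $n\in\Psi_e(A)$. If $\Phi_e(A)$ is a witness system for $\Psi_e(A)$, then (i) and $(*)$ give
$$\Psi_e(A)=\{n:H(N,(e,n))\ne\emptyset\}.$$
This set is r.e. relative to $K$, so the answer "none" is permitted.

Consider a true test node for a legal instruction $\mathrm{Add}(F,Q,p)$. If its true outcome is $i$, then $t_i$ grows without bound, and so $F$ is rich for $q_i$ at $N$.

If the true outcome is $w$, let $t$ be the last start of the following insertion node. All $t_i$ are at most $t$, and no outcome $i$ is taken after stage $t$. Since the sets $A_s$ decrease, it follows that
$$H(N\cup C_{F,k},q)\subseteq\{0,\ldots,t\}\qquad\text{for all }q\in Q\text{ and }k>t.$$
By legality, the insertion node reserves a set $P$ for each $(e,n)\in Q$ and $y\le t$, and its search succeeds with some column $C$. Each of these sets $P$ is contained in $A$ by (iii), and it is disjoint from $N\cup C$. This excludes the numbers $y\le t$ from $H(N\cup C,q)$ and proves (a).

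It also proves (b), since $t$ is at least the length of the node and hence at least the number of the instruction. The column is new and (c) holds by the choice of the bound.

Finally, suppose that the run is infinite. Added columns are disjoint from $A$ by (i). If $C_{F,k}$ is not added, apply (ii) to a true node with bound at least $k$. It follows that only finitely many elements of $C_{F,k}$ are removed. Columns with index $0$ are never added, so $A$ is infinite.

The odd number $a$ of the true diagonal node for $j$ can be removed by no other node, and it is removed iff $a\in W^K_j$. Thus $A\ne W^K_j$ for all $j$, and $A$ is not $\Sigma^0_2$. □

## 6 Classes of Recursively Enumerable Languages

A single r.e. language has trivial enumeration degree. In inductive inference, however, one translation has to serve all members of a class. For such uniform translations the finite levels remain distinct.

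Let $\mathcal L_r$ be the class of all r.e. sets $A$ such that $R_A$ is a witness system for $A^*$ with at most $r$ witnesses for each finite set. One enumeration operator produces $R_A$ from $A$ for all $A$.

**Theorem 9.** *Let $r\ge1$. There is no enumeration operator $\Phi$ such that, for all $A\in\mathcal L_{r+1}$, the set $\Phi(A)$ is a witness system for $A$ with at most $r$ witnesses for each number.*

**Proof.** Suppose that $\Phi$ is such an operator. A *condition* is a finite union $N$ of columns, none of whose labels meets $N$. Its *width* is the largest number of its columns which share a label. Let
$$h(N)=\{y:(1,y)\notin\Phi(\overline N)\}.$$

Every condition $N$ of width at most $r+1$ is disjoint from a recursive member of $\mathcal L_{r+1}$. To obtain one, go through $F_0,F_1,\ldots$. If $F_i$ misses all columns chosen so far and is not the label of one of them, add a column with label $F_i$ whose index exceeds $i$ and all elements of the labels in use, including $F_i$. Then take the complement of the union. It follows that $|h(N)|\le r$.

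Starting this procedure from the empty condition, with the number $1$ excluded from the outset, gives a member of $\mathcal L_{r+1}$ which does not contain $1$. Hence $h(\emptyset)=\emptyset$.

A *position* is a pair $(N,u)$, where $u\in\mathbb N$ and $N$ is a condition of width at most $1$ with $h(N)=\emptyset$. An *extension* of it is a condition $M\supseteq N$ whose additional columns have indices above $u$. The *value* of the position is the largest $j\le r+1$ such that some extension $M$ has $|h(M)|\ge j$ and width at most $\max\{j,1\}$. All values are at most $r$.

Fix a position $(N_0,u_0)$ of least value $j$. Call a position $(N,u)$ *late* if $N$ is an extension of $(N_0,u_0)$ and $u\ge u_0$. Every extension of a late position is an extension of $(N_0,u_0)$, so every late position has value $j$.

We claim that from a late position $(N,u)$ and a number $i$, the oracle $K$ computes a number $v>u$ with the following properties.

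- The number $v$ exceeds all elements of $F_i$ and of some finite $P\subseteq\overline N$ with $(1,i)\in\Phi(P)$.
- If $F_i$ misses $N$ and is not a label in $N$, then $(N\cup C_{F_i,k},k)$ is a late position for all $k\ge v$.

The first property is met by a search, as $h(N)=\emptyset$. For the second, increase $u$ beyond the elements of $F_i$. Using $K$, find an extension $M$ of $(N,u)$ of width at most $j$ and distinct numbers $y_1,\ldots,y_j\in h(M)$; if $j=0$, take $M=N$ instead. Find finite sets $P_1,\ldots,P_j\subseteq\overline N$ with $(1,y_\ell)\in\Phi(P_\ell)$. Let $v$ exceed $u$, the elements of these sets, the elements of the labels in $M$ and the indices in $M$.

For $k\ge v$, the set $M'=M\cup C_{F_i,k}$ is an extension of $(N_0,u_0)$ of width at most $j+1$. Any $y\in h(N\cup C_{F_i,k})$ would differ from all $y_\ell$, because $P_\ell$ misses $N\cup C_{F_i,k}$. This would give $|h(M')|\ge j+1$, contrary to the value of $(N_0,u_0)$. The claim follows.

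Define the *settling time* of a halting computation with oracle $K$ as the least $t$ which bounds its running time, its output and the stages at which its positively answered queries enter $K$. The statement that a given computation has settling time $t$ is $\Pi^0_1$. Indeed, one runs it for $t$ steps with oracle $K_t$, checks that $t$ is the least such bound, and asserts that no negatively answered query belongs to $K$.

Let $u_{i+1}$ be the settling time of the above computation on $(N_i,u_i)$ and $i$. Put $N_{i+1}=N_i\cup C_{F_i,u_{i+1}}$ if $F_i$ misses $N_i$ and is not a label in $N_i$. Otherwise put $N_{i+1}=N_i$. All $(N_i,u_i)$ are late positions. Let $A$ be the complement of $\bigcup_iN_i$.

The set of initial segments of $u_1,u_2,\ldots$ is $\Pi^0_1$, and only finitely many increasing sequences end with a given number. So the set of chosen columns is $\Pi^0_1$, and $A$ is r.e. Each finite subset of $A$ is the label of exactly one chosen column, and no other label occurs. Hence $A\in\mathcal L_{r+1}$.

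However, $1\in A$, while $(1,i)\in\Phi(A)$ for all $i$ by the first property. So $1$ has no witness, a contradiction. □

**Corollary 10.** *Let $I$ be an antichain scheme. There are no enumeration operators $\Gamma$ and $\Delta$ such that, for every $A\in\mathcal L_2$, the set $\Gamma(A)$ has the form $I_f$ and $\Delta(\Gamma(A))=A$.*

**Proof.** The witness system for $(I_f)^*$ in Proposition 4 is obtained from $I_f$ by an operator which does not depend on $f$. The construction in Proposition 3 is uniform as well. Applying them to $\Gamma(A)$ and $\Delta$ would give one operator which produces, from every $A\in\mathcal L_2$, a witness system for $A$ with unique witnesses. This contradicts Theorem 9. □

## 7 Conclusion

Up to enumeration equivalence, the complement of the graph can express everything that is expressible in a scheme which refutes all wrong values. What characterizes such data is that every true statement has a unique unrefuted witness. Each additional witness gives strictly more expressive power. This shows up among the $\Pi^0_2$ sets and, for uniform translations, among classes of r.e. languages.

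The two parts of Theorem 5 use different sets. We do not know whether they can be combined, that is, whether a nonzero cototal degree containing a $\Pi^0_2$ set can fail to bound a nonzero graph-cototal degree. It is also left open whether Theorem 9 holds for the recursive members of $\mathcal L_{r+1}$ alone.
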